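# HOW MUCH DO TASK DIFFERENCES COST? THE GLOBAL PRICE OF SHARED ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one coefficient schedule serves a family of positive-definite quadratics, it pays a price relative to the optimum of each task law. Recent work identifies this price with a squared enclosing radius as the family shrinks to a point. We remove the shrinking assumption. For two laws whose mixture path has length $L<\pi$ in the local risk metric, the price is at most $\tan^2(L/2)$, and this is attained. For a convex family at depth $K$ with common moments through degree $2T$, we show that $K-T+1$ laws certify one ninth of the price, while $K-T$ laws certify no fixed fraction. Consequently, the minimax relative risk $V$ and its largest value $V_q$ on $q$ laws satisfy $V-1\le9(V_q^k-1)$ with $k=\lceil\log_q(K-T+1)\rceil$. This exponent is optimal for every $T$, $K$, and $q\ge2$, even among smooth positive densities. The logarithm persists at arbitrarily small prices, so no enclosing radius describes the price uniformly in depth. We also compute the price of the entire moment class for $K>2T$, and give an explicit large-depth formula for log-Lipschitz densities.

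## 1 INTRODUCTION

The tasks served by a shared solver need not be close to one another. The cost of sharing is then governed by a risk metric that changes from task to task.

A fixed schedule of scalar coefficients acts on a quadratic through its residual polynomial, or *program*. Anonymous (2026) studies the smallest worst-case oracle-relative risk $V$ that one program can achieve over a family of spectral laws. The main theorem of that paper describes the laws with a common optimal program and expands the *information price* $V-1$. If the unresolved moments range over $x_0+\rho U$, with $x_0$ an interior point, then

$$V-1=\rho^2\min_y\max_{u\in U}\|y-\mathsf Su\|^2+O(\rho^3),\tag{1}$$

where $\mathsf S$ is the derivative of the optimal program in the risk metric at $x_0$. The depth, the base point, and the shape $U$ stay fixed as $\rho\downarrow0$. We ask what controls the price without this limit.

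One gradient step already shows what changes. Take

$$A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad r_0=(2,3)^\top\ \text{ or }\ r_0=(6,1)^\top.$$

A stepsize $\eta$ has relative risks $1+\frac{400}9(\eta-0.55)^2$ and $1+\frac{400}9(\eta-0.95)^2$. The best shared step is $0.75$, and the price is $16/9$.

At the mixture whose optimal step is $\eta$, the risk metric is $d\eta^2/[(1-\eta)(\eta-\frac12)]$. Freezing it at $0.75$ gives a squared enclosing radius of only $16/25$. Integrating it gives the length $L=2\arcsin\frac45$, and $\tan^2(L/2)=16/9$ exactly.

**Contributions.** We bound the price of every convex family, with no base point or smallness assumption (Theorem 1). The local metric controls pairs through a sharp tangent inequality, and pairs control the family through a logarithmic exponent. That exponent is exactly optimal at every depth. It remains asymptotically optimal when the pairwise price is fixed or tends to zero (Theorem 2). For two large classes of families we compute the price explicitly (Theorem 3).

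**Related work.** The model, the mixture certificates, and the local metric come from Anonymous (2026), building on average-case acceleration (Pedregosa and Scieur, 2020) and optimal design (Elfving, 1952). Proposition E.1 of that paper is non-asymptotic, but it requires all Grams and oracle risks to stay within a relative deviation below one of their base values. Theorem 1(a,b) has no such condition. Distributionally robust performance estimation uses a different uncertainty set, defined on trajectories (Park et al., 2025).

Grouping a long mixture into short ones is the classical argument behind the Aoki–Rolewicz and Hyers–Ulam theorems. Dilworth et al. (2002) obtain sharp logarithmic constants for general approximately convex functions, using entropy and a Kraft-type inequality. Their examples guide two of our constructions; our task is to realize such behavior by oracle risks of a prescribed degree. The third construction uses the skewed stable projections of Li (2009).

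Theorem 1(c) uses Maurey's sampling method (Pisier, 1981) and extends the Euclidean core-set bound (Bădoiu and Clarkson, 2008) to varying metrics. Section 5 rests on Bernstein–Szegő polynomials (Szegő, 1975) and log-optimal duality (Bell and Cover, 1980). The case $T=0$ of Theorem 3(a) is classical Chebyshev extrapolation; see Bos et al. (2021).

## 2 PROBLEM SETUP

### 2.1 Programs and Relative Risk

Fix $0<a<b$, integers $0\le T<K$, and an offset $\tau\ge0$. Write

$$N=K-T,\qquad r=\min\{K,2N\}.$$

A *law* is a probability measure on $[a,b]$. A program is a real polynomial $p$ with $\deg p\le K$ and $p(0)=1$. Put

$$R_\nu(p)=\int p^2\,d\nu,\qquad R_K^\star(\nu)=\min_pR_\nu(p),\qquad \zeta_\nu=R_K^\star(\nu)+\tau,$$

and let $p_\nu$ be any minimizer, an *oracle program*. We also use $R_K^\star$ for finite positive measures.

A family $\mathcal M$ of laws is *admissible* if it is convex, its members share the moments through degree $2T$, every $\zeta_\nu$ is positive, and some member has at least $K+1$ support points. These are the hypotheses of Anonymous (2026, Theorem 2), without compactness.

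The normal equations express the relative risk as

$$\ell_\nu(p):=\frac{R_\nu(p)+\tau}{\zeta_\nu}=1+\|p-p_\nu\|_\nu^2,\qquad \|u\|_\nu^2:=\frac1{\zeta_\nu}\int u^2\,d\nu.\tag{2}$$

Here $u$ ranges over $\mathcal Z_K$, where $\mathcal Z_t$ is the space of polynomials of degree at most $t$ that vanish at zero. In the basis $\lambda,\dots,\lambda^K$, let $A_\nu$ be the matrix of $\|\cdot\|_\nu^2$ and $c_\nu$ the coefficient vector of $p_\nu-1$. A law is *regular* if $A_\nu\succ0$.

### 2.2 Prices and Lengths

For $\mathcal F\subseteq\mathcal M$, define

$$V(\mathcal F)=\inf_p\sup_{\nu\in\mathcal F}\ell_\nu(p),\qquad V=V(\mathcal M),\qquad V_q=\sup_{|\mathcal F|\le q}V(\mathcal F).$$

Minimax duality identifies $V_q$ with the best certificate made of $q$ laws:

$$V_q=\sup\Big\{\frac{\zeta_{\bar\nu}}{\sum_i\omega_i\zeta_{\nu_i}}:\ \bar\nu=\sum_{i=1}^q\omega_i\nu_i\text{ a mixture in }\mathcal M\Big\},\qquad V=V_{r+1}.\tag{3}$$

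These facts are due to Anonymous (2026); Appendix A.1 includes a short proof.

The price of a regular pair is the ellipsoid contact function of Perram and Wertheim (1985):

$$V(\{\nu,\mu\})-1=\max_{0<t<1}(c_\nu-c_\mu)^\top\Big(\frac{A_\nu^{-1}}{1-t}+\frac{A_\mu^{-1}}t\Big)^{-1}(c_\nu-c_\mu).\tag{4}$$

With $\nu_s=(1-s)\nu+s\mu$, the *length* of the pair is

$$L(\nu,\mu)=\int_0^1\|\partial_sp_{\nu_s}\|_{\nu_s}\,ds.$$

The integrand is the norm of $\mathsf S$ applied to the moment difference, with $\mathsf S$ from (1) evaluated at $\nu_s$. When every member is regular, put $D=\sup_{\nu,\mu\in\mathcal M}L(\nu,\mu)$.

## 3 GLOBAL GEOMETRY OF THE INFORMATION PRICE

Can a family be expensive when each of its pairs is cheap? The following theorem passes from the local metric to pairs, and then limits how far the family can exceed its small subfamilies.

**Theorem 1 (Global price).** *Let $\mathcal M$ be admissible and let $q\ge2$ be an integer.*

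(a) Two laws. *For regular $\nu,\mu\in\mathcal M$,*

$$\arctan\sqrt{V(\{\nu,\mu\})-1}\le\tfrac12L(\nu,\mu).\tag{5}$$

*Equality holds if the programs $p_{\nu_s}$ are collinear. In particular, it holds if $K=1$, or if the two laws share all moments through degree $2K-1$.*

(b) Arbitrary families. *We have*

$$V_q\le V\le V_q^{\lceil\log_q(r+1)\rceil}\tag{6}$$

*and*

$$V-1\le9(V_{N+1}-1)\le9\big(V_q^{\lceil\log_q(N+1)\rceil}-1\big).\tag{7}$$

(c) Comparable metrics. *If $A_\nu\preceq\kappa A_\mu$ for all $\nu,\mu\in\mathcal M$, then for every integer $k\ge1$,*

$$V-1\le\Big(1+\frac\kappa{q^k-1}\Big)(V_q^k-1).\tag{8}$$

### 3.1 From the Local Metric to the Global Price

On a shrinking segment, (1) gives the price $L^2/4+O(\rho^3)$. Part (a) turns this expansion into an inequality at every scale, with cases of equality at every $(T,K)$. Combined with (6), it shows that every admissible family of regular laws with $D<\pi$ satisfies

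$$V\le\big(\sec(D/2)\big)^{2\lceil\log_2(r+1)\rceil}.\tag{9}$$

There is no remainder, and no constant depends on the interval, the offset, or the conditioning of a Gram.

### 3.2 Approximate Certificates

Exact certification can require $r+1$ laws, which is $2N+1$ when $K\le2T$ (Anonymous, 2026, Theorem 3). By (7), $N+1$ laws always certify a constant fraction of the price.

The proof uses the common moments twice. They fix the unnormalized risk metric on the $T$-dimensional space $\mathcal Z_T$, and they fix the risk of the depth-$T$ oracle. The law with the smallest oracle risk therefore controls $T+1$ directions on behalf of the whole family. Helly's theorem is needed only in the remaining $N-1$ dimensions.

**Remark (Shrinking families).** In the setting of (1), $\kappa=1+O(\rho)$. Then (8) with $k=1$ gives the dimension-free Jung constant $q/(q-1)$ for Euclidean balls in the limit. For general $\kappa$, choosing $q^k\ge\kappa+1$ replaces $\log N$ by $\log\kappa$ in (7).

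## 4 SHARPNESS

The logarithmic exponent is necessary at every scale of the price.

**Theorem 2 (Sharp exponent).** *Fix $[a,b]$ and $q\ge2$. Each statement below is realized by convex hulls of finitely many smooth positive densities with common moments through degree $2T$. Limits are taken as $N\to\infty$, uniformly in $T$.*

(a) Large price. *Let $\tau=0$ and $k=\lceil\log_q(N+1)\rceil$. For every $T<K$ there is a constant $C$ such that, for every $t>1$, some family has*

$$V_q\le Ct,\qquad V\ge t^k/C.$$

(b) Fixed price. *Let $\tau=0$ and $\beta>0$. There are families with*

$$V_q\to q^\beta,\qquad V=N^{\beta+o(1)}.$$

(c) Vanishing price. *For every $\tau\ge0$ there are families with $V\to1$ and*

$$\frac{V-1}{V_q-1}=(1+o(1))\log_qN,\qquad V-1\ge\Big(\frac2{\pi^2}-o(1)\Big)D^2\log N.$$

Part (a) shows that the exponent in (7) cannot be lowered, even if 9 is replaced by a constant depending on $T$, $K$, $q$, and the interval. For $N\ge2$, taking $q=N$ shows that $N$ laws certify no fixed fraction of the price. For $N=1$ this follows from $V_1=1$. Thus **the worst-case size of a constant-factor certificate is exactly $K-T+1$.**

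By part (b), every two laws of a convex family can share a program at a cost of one percent while the price of the family grows like a power of the depth. Part (c) shows that the logarithm in (9) is also necessary.

**Remark (No uniform enclosing radius).** Suppose $\mathcal M$ is mapped into a metric space so that every subfamily of circumradius $R$ has price between $R^2$ and $CR^2$. A circumradius is at most the diameter, so $V-1\le4C(V_2-1)$. Part (c) forces $C\ge(\frac14-o(1))\log_2N$. A small price alone therefore does not justify (1), whichever metric is used.

## 5 EXPLICIT PRICES FOR LARGE FAMILIES

Parametrize the interval by $\lambda=\frac{a+b}2-\frac{b-a}2\cos\theta$ with $\theta\in[0,\pi]$, and put

$$\chi=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad d\varpi=\frac{\sqrt{ab}}{\pi\lambda}\,d\theta.$$

The law $\varpi$ is the harmonic measure of $[a,b]$ seen from zero. For $0\le j,k\le2T$, let

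$$G_{jk}=\int\cos((j-k)\theta)\,d\nu,\qquad v_j=\tfrac12(\chi^{K-j}+\chi^{j-K}).$$

The Toeplitz matrix $G$ depends only on the common moments.

**Theorem 3 (Explicit prices).** *Let $\mathcal M$ be admissible.*

(a) The entire moment class. *Let $\tau>0$, and let $\mathcal M$ consist of all laws with the given moments. Then $G\succ0$ and*

$$W:=\min_p\max_{\nu\in\mathcal M}R_\nu(p)=\frac1{v^\top G^{-1}v}.$$

*The minimum is attained by $p=\sum_{j=0}^{2T}h_j\cos((K-j)\theta)$ with $h=WG^{-1}v$. If $K>2T$, this program is also minimax for relative risk, and $V-1=W/\tau$.*

(b) Log-Lipschitz densities. *Let $\tau=0$. Suppose each member is $e^{f_\nu}\varpi$, where $f_\nu$ is $\Lambda$-Lipschitz in $\theta$ and $\max f_\nu-\min f_\nu\le\Omega$. Put $\bar f_\nu=f_\nu-\int f_\nu\,d\varpi$ and*

$$\mathcal R=\min_g\sup_{\nu\in\mathcal M}\int e^{\bar f_\nu-g}\,d\varpi,$$

*where $g$ ranges over continuous functions with $\int g\,d\varpi=0$. Then $|\log V-\log\mathcal R|\le2\varepsilon_K$, where*

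$$\varepsilon_K=\frac{18\Lambda(\Omega+2+\log K)+2}K-\log(1-\chi^K).\tag{10}$$

When $K>2T$ and only the moments are known, the best program is thus a combination of the last $2T+1$ Chebyshev iterates.

Part (b) identifies the body that replaces the Euclidean ball at large depth. It is a sublevel set of $f\mapsto\int e^f\,d\varpi$ in the space of centered log-densities. The error tends to zero with the depth, however large $\Lambda$ and $\Omega$ are.

## 6 DISCUSSION

Local prices compound. When the risk metrics of a family are comparable, boundedly many laws account for most of its price. Otherwise each doubling of a mixture can multiply the relative risk by the full pairwise factor, until about $K-T+1$ laws are involved.

We have not optimized the constant 9. For small $D$, the upper bound (9) and the lower bound in Theorem 2(c) differ by the factor $\pi^2/(8\log2)\approx1.78$. For the entire moment class with $K\le2T$, Theorem 3(a) gives the exact absolute risk, but only the bound $V-1\le W/\tau$ for relative risk.

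## AI USE STATEMENT

The results and the text were produced by an AI system. No claim relies on numerical experiments.

## REFERENCES

Anonymous. Which task differences matter? The geometry of optimal shared iteration. Submitted to ICLR 2027, 2026.

M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40, 2008.

R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5, 1980.

L. Bos, N. Levenberg, and J. Ortega-Cerdà. Optimal polynomial prediction measures and extremal polynomial growth. *Constructive Approximation*, 2021. arXiv:1912.12462.

S. J. Dilworth, R. Howard, and J. W. Roberts. Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam. *Advances in Mathematics*, 172, 2002. arXiv:math/0011239.

G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

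P. Li. Compressed counting. In *SODA*, 2009. arXiv:0802.2305.

J. Park, V. Ranjan, and B. Stellato. Data-driven analysis of first-order methods via distributionally robust optimization. arXiv:2511.17834, 2025.

F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. In *ICML*, 2020.

J. W. Perram and M. S. Wertheim. Statistical mechanics of hard ellipsoids. I. *Journal of Computational Physics*, 58, 1985.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A PROOFS: THE GLOBAL PRICE

| Result | Proof |
|---|---|
| Identities (3) and (4) | Appendices A.1 and A.2 |
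| Theorem 1 | Appendices A.2 to A.4 |
| Theorem 2 | Appendix B, using Lemma C.1 |
| Theorem 3 | Appendix C |

### A.1 Certificates

For a finite list of laws and a prior $\pi$, put $\omega_i\propto\pi_i/\zeta_{\nu_i}$ and $\bar\nu=\sum_i\omega_i\nu_i$. Then

$$\sum_i\pi_i\ell_{\nu_i}=J\,\ell_{\bar\nu},\qquad J=\frac{\zeta_{\bar\nu}}{\sum_i\omega_i\zeta_{\nu_i}}.\tag{A.1}$$

The left side is convex in the program and linear in $\pi$, which ranges over a compact simplex. The minimax theorem (Sion, 1958) gives the formula for $V_q$ in (3).

The sublevel sets of the losses are closed, and those of a regular member are compact. The finite intersection property gives $V=\sup_qV_q$.

Now take a finite list containing a regular law, and let $p$ be its minimax program. Zero lies in the convex hull of the gradients of the active losses. By (A.1), $p$ is an oracle program for a mixture of active laws, and for every such mixture $J$ equals the value of the list. Apply Carathéodory's theorem either to the gradients in $\mathbb R^K$ or to the unresolved moments in $\mathbb R^{2N}$. This reduces the mixture to $r+1$ laws, so $V=V_{r+1}$.

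### A.2 The tangent inequality

Work in coefficient space. Let $Q_t=(1-t)\ell_\nu+t\ell_\mu$ have minimum $\phi(t)$ at $c_t$. Put $A_t=(1-t)A_\nu+tA_\mu$ and $|u|_t^2=u^\top A_tu$, so that

$$Q_t(c)=\phi(t)+|c-c_t|_t^2.$$

The value of the pair is $Y=\max\phi$, and evaluating $\phi$ gives (4). By (A.1), $Q_t=\phi(t)\ell_{\nu_{s(t)}}$ for an increasing reparametrization $s(t)$ of $[0,1]$. Hence

$$L=\int_0^1\frac{|\dot c_t|_t}{\sqrt{\phi(t)}}\,dt.$$

If $Y=1$, then $c_t$ is constant and both sides of (5) vanish. Otherwise $\phi$ is concave, analytic, and nonconstant, with $\phi(0)=\phi(1)=1$. Its derivative vanishes only at its maximizer $t_*$. Each $y\in(1,Y)$ therefore has exactly two preimages $s<t_*<t$. Put $\Delta=c_t-c_s$.

The derivative of $Q$ in its parameter is $(Q_t-Q_s)/(t-s)$. Differentiating the minimum and the stationarity equation at $s$ gives

$$\phi'(s)=\frac{|\Delta|_t^2}{t-s},\qquad A_s\dot c_s=\frac{A_t\Delta}{t-s}.$$

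Thus $\Delta\ne0$ and $\phi'(s)=\Delta^\top A_s\dot c_s\le|\Delta|_s|\dot c_s|_s$. Symmetrically, $|\phi'(t)|\le|\Delta|_t|\dot c_t|_t$.

On the line through $c_s$ and $c_t$, the minimum of $\max\{Q_s,Q_t\}$ is

$$y+\big(|\Delta|_s^{-1}+|\Delta|_t^{-1}\big)^{-2}.$$

This number is at least $Y$, because $Q_{t_*}$ is a convex combination of $Q_s$ and $Q_t$. Consequently,

$$\frac{|\dot c_s|_s}{|\phi'(s)|}+\frac{|\dot c_t|_t}{|\phi'(t)|}\ge\frac1{|\Delta|_s}+\frac1{|\Delta|_t}\ge\frac1{\sqrt{Y-y}}.\tag{A.2}$$

Changing variables to $y$ on each side of $t_*$ proves (5):

$$L\ge\int_1^Y\frac{dy}{\sqrt{y(Y-y)}}=2\arctan\sqrt{Y-1}.$$

Suppose all the minimizers lie on one line. The first inequality in (A.2) is then an equality. So is the second, since $\phi'(t_*)=0$ gives $Q_s(c_{t_*})=Q_t(c_{t_*})=Y$ at a point of that line.

Collinearity is automatic for $K=1$. If only the moment of degree $2K$ changes, subtracting the normal equations shows that $A_\nu(c_t-c_\nu)$ is a multiple of the last coordinate vector. The minimizers are again collinear. ∎

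### A.3 Arbitrary families

Split a mixture of $mq$ laws into $q$ groups of $m$. By convexity, the normalized group mixtures belong to $\mathcal M$. Applying (3) between the groups and within each group gives $V_{mq}\le V_qV_m$. Hence

$$V_{q^k}\le V_q^k.\tag{A.3}$$

This proves (6) and the second inequality in (7).

For the first inequality in (7), take any finite list $\nu_0,\dots,\nu_n$, with price $v^2$. It suffices to show that $v\le3w$ whenever $\sqrt{V_{N+1}-1}<w<v$. Abbreviate the subscript $\nu_i$ by $i$, and order the list so that $\zeta_0$ is smallest. Let $p^{\rm sh}$ be the common depth-$T$ oracle.

*Step 1: one law controls $T+1$ directions.* The normal equations at depths $T$ and $K$ make $p^{\rm sh}-p_i$ orthogonal to $\mathcal Z_T$ in $L^2(\nu_i)$. For $e\in\mathcal Z_T$ and $s\in\mathbb R$, it follows that

$$\|e+s(p^{\rm sh}-p_i)\|_i^2=\frac{\int e^2\,d\nu_i}{\zeta_i}+s^2\Big(\frac{R_{\nu_i}(p^{\rm sh})+\tau}{\zeta_i}-1\Big).$$

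Neither numerator depends on $i$. Therefore

$$\|e+s(p^{\rm sh}-p_i)\|_i\le\|e+s(p^{\rm sh}-p_0)\|_0.\tag{A.4}$$

In particular, $\|p^{\rm sh}-p_0\|_0=\max_i\|p^{\rm sh}-p_i\|_i\ge v>0$.

The common Gram on $\mathcal Z_T$ is positive definite by admissibility. So $\|\cdot\|_0$ is a norm on the $(T+1)$-dimensional space $E=\mathcal Z_T\oplus\mathbb R(p^{\rm sh}-p_0)$. Its $\nu_0$-orthogonal complement $E^\perp$ in $\mathcal Z_K$ satisfies $\mathcal Z_K=E\oplus E^\perp$ and has dimension $N-1$, even if $\nu_0$ is not regular.

*Step 2: projection from the prefix program.* Choose any $N$ laws of the list. By the choice of $w$, some program $p$ has $\|p-p_i\|_i\le w$ for these laws and for $i=0$. Write

$$p-p_0=e+s(p^{\rm sh}-p_0)+u,\qquad e\in\mathcal Z_T,\quad u\in E^\perp.$$

Orthogonality gives $\|e+s(p^{\rm sh}-p_0)\|_0\le w$ and $|s|\le w/v<1$. The program $p'=p_0+u/(1-s)$ satisfies

$$(1-s)(p'-p_i)=(p-p_i)-\big[e+s(p^{\rm sh}-p_i)\big].$$

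By (A.4), $\|p'-p_i\|_i\le2w/(1-w/v)$ for each chosen law.

*Step 3: Helly's theorem.* Every $N$ of the convex sets

$$\big\{p'\in p_0+E^\perp:\ \|p'-p_i\|_i\le2w/(1-w/v)\big\}$$

intersect. They lie in an affine space of dimension $N-1$, so they all intersect. Hence $v\le2w/(1-w/v)$, which is $v\le3w$. ∎

### A.4 Comparable metrics

Under the hypothesis of part (c), every member is regular. Take a finite list with price $P$, and translate its minimax coefficient vector to zero. There is a prior $\pi$ on the active laws such that the vectors $g_i=A_ic_i$ satisfy

$$\sum_i\pi_ig_i=0,\qquad g_i^\top c_i=g_i^\top A_i^{-1}g_i=P,\qquad g_j^\top A_i^{-1}g_j\le\kappa P.$$

Draw $m\ge2$ indices $i_1,\dots,i_m$ independently from $\pi$, and put

$$y_l=g_{i_l}-\frac1{m-1}\sum_{j\ne l}g_{i_j}.$$

These vectors sum to zero. For all $c$, $y$, and real $t$,

$$(c_i-c)^\top A_i(c_i-c)\ge2t\,y^\top(c_i-c)-t^2y^\top A_i^{-1}y.$$

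Average this inequality over the pairs $(i_l,y_l)$. The variable $c$ cancels on the right, so

$$V_m-1\ge\frac1m\sum_l\big(2t\,y_l^\top c_{i_l}-t^2y_l^\top A_{i_l}^{-1}y_l\big).$$

Take expectations. The cross terms vanish by independence, leaving

$$V_m-1\ge2tP-t^2P\Big(1+\frac\kappa{m-1}\Big).$$

Optimize over $t$, set $m=q^k$, and apply (A.3). Taking the supremum over lists gives (8). ∎

## B PROOFS: SHARPNESS

For measures $\sigma_1,\dots,\sigma_n$, write $\sigma_\omega=\sum_i\omega_i\sigma_i$.

### B.1 Imposing common moments

**Lemma B.1 (Lifting).** *Let $S\in\{T,T+1\}$ and $M=K-S\ge1$. Let $\sigma_1,\dots,\sigma_n$ be finite positive measures on $[a,b]$, each with at least $M+1$ support points in $(a,b)$. If $S=T$, assume that they have mass one. For every $\varepsilon>0$ there are a constant $c>0$ and smooth positive probability densities $\nu_i$, with common moments through degree $2T$, such that*

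$$\big\|c^{-1}R_K^\star(\nu_\omega)-R_M^\star(\sigma_\omega)\big\|_{C^2}\le\varepsilon$$

*as functions of $\omega$ on the simplex.*

*Proof.* We construct moment functionals $\Phi_i$ on polynomials of degree at most $2K$. If $S=0$, let $\Phi_i$ be integration against $\sigma_i$, and take $c=1$.

Otherwise let $\gamma$ be uniform on distinct points $\xi_1,\dots,\xi_S\in(a,b)$, and put $\Pi=\prod_j(1-\lambda/\xi_j)$. Write $[f]$ for the quotient in the polynomial division of $f$ by $\Pi^2$. Define

$$\Phi_i(f)=\int f\,d\gamma+c\int[f]\,d\sigma_i.$$

Then $\Phi_i(1)=1$. For $\deg f\le2T$, the quotient is constant when $S=T$ and zero when $S=T+1$. So these functionals agree through degree $2T$.

Let $w$ be $1$ or $(\lambda-a)(b-\lambda)$, and let $\deg(wp^2)\le2K$. Write $p=\Pi u+\sqrt c\,v$ with $\deg v<S$. Then

$$c^{-1}\Phi_\omega(wp^2)=\int wu^2\,d\sigma_\omega+\int wv^2\,d\gamma+O(\sqrt c).\tag{B.1}$$

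The error is a quadratic form in $(u,v)$ whose coefficients are linear in $\omega$ and of size $O(\sqrt c)$. The main term is positive definite, uniformly on the simplex.

The constraint $p(0)=1$ reads $u(0)+\sqrt c\,v(0)=1$. For $H\succ0$, the minimum of $x^\top Hx$ subject to $z^\top x=1$ is $(z^\top H^{-1}z)^{-1}$, which is smooth in $(H,z)$. Hence $c^{-1}\min_p\Phi_\omega(p^2)\to R_M^\star(\sigma_\omega)$ in $C^2$ as $c\downarrow0$.

It remains to represent $\Phi_i$ by a density. By the Markov–Lukács theorem, every polynomial of degree at most $2K$ that is nonnegative on $[a,b]$ is a sum of terms $wp^2$ as above (Szegő, 1975). For small $c$, (B.1) makes $\Phi_i$ strictly positive on all such nonzero polynomials. For $S=0$ this follows from the support assumption.

Thus $\Phi_i$ is interior to the dual cone of the nonnegative polynomials. By separation, this dual cone is the closure of the convex cone of functionals given by smooth positive functions. A convex set in finite dimension contains the interior of its closure, so $\Phi_i$ has a smooth positive density. ∎

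For a measure with weights $w_j>0$ on exactly $M+1$ atoms, Lagrange interpolation and Cauchy–Schwarz give

$$R_M^\star=\Big(\sum_jz_j^2/w_j\Big)^{-1},\tag{B.2}$$

where $z_j\ne0$ is the value at zero of the $j$th Lagrange polynomial.

### B.2 Large price

Fix $N+1$ disjoint sets of $q^k$ points in $(a,b)$. Let $\sigma_i$ give weight $t^{-\lceil\log_qj\rceil}$ to the $j$th point of the $i$th set. For nonzero $\omega\in\mathbb R_+^{N+1}$, let $\psi(\omega)$ be the $(N+1)$st largest weight of $\sigma_\omega$. There is a constant $C_0$, depending only on the points, such that

$$\psi(\omega)/C_0\le R_N^\star(\sigma_\omega)\le C_0\psi(\omega).\tag{B.3}$$

For the upper bound, use the program that vanishes at the $N$ heaviest atoms. For the lower bound, apply (B.2) to the $N+1$ heaviest atoms.

Let $\mathsf n(u)$ be the number of weights of $\sigma_1$ exceeding $u$, with $\mathsf n(\infty)=0$. It equals $0$ for $u\ge1$, equals $q^s$ on $[t^{-s-1},t^{-s})$ for $0\le s<k$, and equals $q^k>N$ below $t^{-k}$. Therefore

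$$\mathsf n(u)\le N\ \Longrightarrow\ \mathsf n(tu)\le\mathsf n(u)/q.$$

Moreover, $\psi(\omega)\le u$ holds exactly when $\sum_i\mathsf n(u/\omega_i)\le N$.

Let $\omega=\omega^1+\dots+\omega^q$ and $u=\max_j\psi(\omega^j)$. Since $\omega_i\le q\max_j\omega_i^j$,

$$\sum_i\mathsf n(qtu/\omega_i)\le\sum_{i,j}\mathsf n(tu/\omega_i^j)\le\frac1q\sum_{i,j}\mathsf n(u/\omega_i^j)\le N.$$

Hence $\psi(\omega)\le qt\sum_j\psi(\omega^j)$. On the other hand, $\psi(e_i)=t^{-k}$ for each coordinate vector, while $\psi(\sum_ie_i)=1$.

The measures $\sigma_i$ have equal mass. Normalize them and apply Lemma B.1 with $S=T$, accurately enough that (B.3) holds for the lifted risks with constant $2C_0$, up to a common scale factor. By (3),

$$V_q\le4C_0^2qt,\qquad V\ge\frac{t^k}{4C_0^2(N+1)}.\qquad∎$$

### B.3 Fixed price

Put $\alpha=1/(1+\beta)$ and $\|\omega\|_\alpha=(\sum_i\omega_i^\alpha)^{1/\alpha}$. Let

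$$n=\lfloor N/\log^8N\rfloor,\qquad m=\lfloor N/\log^5N\rfloor,\qquad B=\log(12mn).$$

Implicit constants here depend only on $\alpha$, $a$, and $b$.

*A finite model of $\|\cdot\|_\alpha$.* Let $X>0$ be the stable variable with $\mathbb Ee^{-sX}=e^{-s^\alpha}$. Markov's inequality, applied to $1-e^{-X/x}$ and to $e^{-X/x}$, gives

$$\Pr(X>x)\le2x^{-\alpha},\qquad \Pr(X<x)\le e^{1-x^{-\alpha}}\le x^\alpha.$$

Thus $\Pr(\alpha|\log X|>x)\le3e^{-x}$.

Let $Z$ be an $m\times n$ matrix of independent copies of $X$. For $\omega$ in the simplex, the Laplace transform shows that $(Z\omega)_j/\|\omega\|_\alpha$ is distributed as $X$.

With probability at least $3/4$, every entry satisfies $\alpha|\log Z_{ji}|\le B$. The Vapnik–Chervonenkis inequality states that, for $m$ independent identically distributed points in $\mathbb R^n$, the expected largest discrepancy between empirical and true probabilities of halfspaces is $O(\sqrt{n/m})$ (Vershynin, 2018, Section 8.3). We can therefore fix $Z$ so that the entry bound holds and its rows have discrepancy $O(\sqrt{n/m})$.

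For every $\omega$, the numbers $\alpha\log((Z\omega)_j/\|\omega\|_\alpha)$ lie in $[-2B,2B]$. Their sublevel conditions are halfspace conditions on the rows. Integrating the difference of the distribution functions gives, uniformly in $\omega$,

$$\frac1m\sum_j\log(Z\omega)_j=\log\|\omega\|_\alpha+\mathbb E\log X+O\big(B\sqrt{n/m}+e^{-2B}\big).\tag{B.4}$$

The error is $o(1)$.

*Realization by densities.* Divide $[0,\pi]$ into $m$ intervals of equal $\varpi$-mass, and let $\delta=\log^{-2}N$. On the first $1-\delta$ of the mass of interval $j$, set $f_i=\log Z_{ji}$. On the remainder, interpolate linearly in $\varpi$-mass to $\log Z_{j+1,i}$. Keep $f_i$ constant on the last interval.

Then $|f_i|\le B/\alpha$, and $f_i$ has Lipschitz constant $O(Bm/\delta)=O(N/\log^2N)$. The functions $f_\omega=\log\sum_i\omega_ie^{f_i}$ satisfy the same two bounds. Also, $\int f_\omega\,d\varpi$ differs from the left side of (B.4) by $O(\delta B)=o(1)$.

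Put $\sigma_i=e^{f_i}\varpi$. Lemma C.1 at depth $N-1$ has error $O(1/\log N)$ for these measures. Together with Lemma B.1 for $S=T+1$, it gives smooth laws with common moments such that

$$R_K^\star(\nu_\omega)=c'(1+o(1))\|\omega\|_\alpha$$

uniformly in $\omega$, for some $c'>0$.

For nonnegative vectors, subadditivity and concavity of $x^\alpha$ give

$$\Big\|\sum_{j=1}^q\omega^j\Big\|_\alpha\le q^\beta\sum_{j=1}^q\|\omega^j\|_\alpha,$$

with equality for distinct coordinate vectors. By (3), $V_q\to q^\beta$. The uniform mixture of all $n$ vertices gives $V\ge(1-o(1))n^\beta=N^{\beta-o(1)}$. Inequality (6) gives the matching upper bound. ∎

### B.4 Vanishing price

Let $h=1/\log N$ and $n=\lfloor N/\log^3N\rfloor$. Let $\mathcal S$ consist of the numbers $e^{-jh}$, for integers $j\ge0$, that are at least $1/n$. For large $N$, we have $n|\mathcal S|<N$. On the simplex, define

$$\Psi(\omega)=\sum_{i=1}^n\psi(\omega_i),\qquad \psi(x)=\sum_{s\in\mathcal S}\frac{hs^2}{x+s}.$$

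*Three estimates.* We have $x\psi''(x)=h\sum_sg(\log(s/x))$, where $g(u)=2e^{2u}/(1+e^u)^3$. This function is unimodal, bounded by one, and has integral one. Hence $0\le\psi''(x)\le(1+h)/x$.

It follows that $(1+h)\sum_i\omega_i\log\omega_i-\Psi(\omega)$ is convex. The entropy of a $q$-term mixture exceeds the average entropy by at most $\log q$. Therefore, for probability weights $t_1,\dots,t_q$,

$$\sum_jt_j\Psi(\omega^j)-\Psi\Big(\sum_jt_j\omega^j\Big)\le(1+h)\log q.\tag{B.5}$$

Next consider a segment $\omega(t)$, $0\le t\le1$, in the simplex. Increasing coordinates satisfy $\omega_i\ge t\dot\omega_i$, and decreasing ones satisfy $\omega_i\ge(1-t)|\dot\omega_i|$. Thus

$$\frac{d^2}{dt^2}\Psi(\omega(t))\le(1+h)\sum_i\frac{\dot\omega_i^2}{\omega_i}\le\frac{1+h}{t(1-t)}.\tag{B.6}$$

Finally, direct evaluation and two geometric sums give

$$\Psi(e_i)-\Psi(\mathbf 1/n)=h\sum_s\Big(\frac s{s+1/n}-\frac s{1+s}\Big)\ge h\sum_s\Big(1-\frac1{ns}-s\Big)\ge\log n-4.\tag{B.7}$$

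*Realization.* Fix $N$ atoms in $(a,b)$, with Lagrange values $z_j$ as in (B.2), and let $\varepsilon>0$. Assign a distinct atom $j$ to each pair $(i,s)$, with weight $z_j^2(\omega_i+s)/(\varepsilon hs^2)$. Give the remaining atoms constant weights whose terms $z_j^2/w_j$ sum to one. All weights are positive and affine in $\omega$, so they define a family $\sigma_\omega$ with

$$R_{N-1}^\star(\sigma_\omega)=\frac1{1+\varepsilon\Psi(\omega)}.$$

Apply Lemma B.1 with $S=T+1$ and accuracy $\varepsilon^2$. For fixed $N$, as $\varepsilon\downarrow0$,

$$\zeta_{\nu_\omega}=(c+\tau)\big(1-\eta[\Psi(\omega)+O(\varepsilon)]\big)\quad\text{in }C^2,\qquad \eta=\frac{\varepsilon c}{c+\tau}\le\varepsilon.$$

By (3), (B.5), and (B.7),

$$V_q-1\le\eta\big[(1+h)\log q+O(\varepsilon)\big],\qquad V-1\ge\eta\big[\log n-4-O(\varepsilon)\big].$$

Along a segment, differentiating the normal equations gives $\|\partial_tp_{\nu_t}\|_{\nu_t}^2=-\ddot\zeta/(2\zeta)$. Since $\int_0^1(t(1-t))^{-1/2}dt=\pi$, estimate (B.6) yields

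$$D^2\le\tfrac{\pi^2}2\,\eta\,(1+h+O(\varepsilon)).$$

For each $N$, choose $\varepsilon\le1/N$ so small that the three errors are at most $h$. Since $\log n\sim\log N$, both lower bounds in part (c) follow. Inequality (6) gives $\log V\le\lceil\log_q(2N+1)\rceil(V_q-1)\to0$. This proves $V\to1$ and the matching upper bound on $(V-1)/(V_q-1)$. ∎

## C PROOFS: EXPLICIT PRICES

Write $z=e^{i\theta}$. For a real polynomial $h(z)=\sum_jh_jz^j$ of degree at most $2K$, let

$$p_h=\operatorname{Re}\big(z^{-K}h(z)\big)=\sum_jh_j\cos((K-j)\theta).$$

This is a polynomial of degree at most $K$ in $\lambda$. The point $\lambda=0$ corresponds to $\cos\theta=(\chi+\chi^{-1})/2$, so

$$p_h(0)=\tfrac12\big(\chi^{-K}h(\chi)+\chi^Kh(1/\chi)\big).\tag{C.1}$$

We use the Fejér–Riesz theorem (Szegő, 1975). A polynomial $P$ that is positive on $[a,b]$ equals $|h(e^{i\theta})|^2$ for a real polynomial $h$ with $\deg h\le\deg P$ and no zeros in $|z|\le1$. We choose $h>0$ on $[-1,1]$.

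### C.1 The entire moment class

For nonzero $h$ of degree at most $2T$, the function $|h(e^{i\theta})|^2$ is a nonzero nonnegative polynomial of degree at most $2T$ on $[a,b]$. It has at most $T+1\le K$ zeros there. Admissibility gives $h^\top Gh=\int|h|^2d\nu>0$.

Since $p_h^2\le|h|^2$ and $p_h(0)=v^\top h$, the choice $h=G^{-1}v/(v^\top G^{-1}v)$ gives a program with risk at most $(v^\top G^{-1}v)^{-1}$ under every member.

For the converse, let $\Phi$ be the common moment functional. For continuous $f$,

$$\max_{\nu\in\mathcal M}\int f\,d\nu=\inf\{\Phi(P):\deg P\le2T,\ P>f\text{ on }[a,b]\}.\tag{C.2}$$

Indeed, the right side is sublinear in $f$ and bounds the left. Hahn–Banach supplies a linear functional below it that attains it at the given $f$. This functional is positive and extends $\Phi$, so it is a member of $\mathcal M$.

Fix a program $p$, take $P>p^2$ of degree at most $2T$, and factor $P=|h|^2$. The analytic logarithm of $h$ is real at $\pm1$. As $\theta$ runs from $0$ to $\pi$, the phase of $z^{-K}h(z)$ therefore runs from $0$ to $-K\pi$. Hence there are points $\lambda_0<\dots<\lambda_K$ with $p_h(\lambda_j)=(-1)^j\sqrt{P(\lambda_j)}$.

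The Lagrange values $z_j$ of these points at zero have signs $(-1)^j$. Thus

$$1=\sum_jz_jp(\lambda_j)\le\sum_j|z_j|\sqrt{P(\lambda_j)}=p_h(0)=v^\top h.$$

Cauchy–Schwarz gives $\Phi(P)=h^\top Gh\ge(v^\top G^{-1}v)^{-1}$. With (C.2), this proves the formula for $W$.

Since $\zeta_\nu\ge\tau$, the stated program has relative risk at most $1+W/\tau$. For any program, the maximum of $R_\nu(p)$ is attained at an extreme point of the weakly compact set $\mathcal M$. Such a law has at most $2T+1$ support points. Otherwise a nonzero bounded function $g$, orthogonal in $L^2(\nu)$ to $1,\dots,\lambda^{2T}$, would split it into the members $(1\pm\varepsilon g)\nu$.

If $K>2T$, this law has oracle risk zero. The relative risk of $p$ under it is then at least $1+W/\tau$. ∎

### C.2 Log-Lipschitz densities

We need Szegő's asymptotic formula with an explicit uniform error.

**Lemma C.1.** *If $f$ is $\Lambda$-Lipschitz on $[0,\pi]$ and has oscillation at most $\Omega$, then, with $\varepsilon_K$ as in (10),*

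$$\Big|\log R_K^\star(e^f\varpi)-\log(2\chi^{2K})-\int f\,d\varpi\Big|\le\varepsilon_K.$$

*Proof.* The function $\sqrt{ab}/\lambda$ equals the Poisson kernel $(1-\chi^2)/|1-\chi z|^2$. Hence $\int\operatorname{Re}F\,d\varpi=F(\chi)$ for every $F$ analytic on the closed disk with real Taylor coefficients.

First let $e^{-f}=|h|^2$, where $h$ is a Fejér–Riesz factor of degree at most $K$. Then $p_h/|h|^2=\operatorname{Re}(z^K/h)$ has no Fourier modes of order below $K$. Since $\lambda\,d\varpi$ is a multiple of $d\theta$, the polynomial $p_h$ is orthogonal to $\lambda,\dots,\lambda^K$ in $L^2(e^f\varpi)$. The oracle is therefore $p_h/p_h(0)$, and its risk equals its integral. By (C.1),

$$R_K^\star(e^f\varpi)=\frac{\chi^K}{h(\chi)\,p_h(0)}=\frac{2\chi^{2K}}{h(\chi)^2}\Big(1+\frac{\chi^{2K}h(1/\chi)}{h(\chi)}\Big)^{-1}.$$

The function $z^Kh(1/z)/h(z)$ is analytic in the disk and has modulus one on the circle. So the last fraction has modulus at most $\chi^K$. Also $\int f\,d\varpi=-2\log h(\chi)$. The error in this case is at most $-\log(1-\chi^K)$.

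For general $f$, extend it evenly and periodically. Let $s=\lceil\Omega+1+\log K\rceil$ and $M=\lfloor K/s\rfloor+1$. Let $\mathsf k$ be the probability density on $[-\pi,\pi]$ proportional to the Jackson-type kernel

$$\Big(\frac{\sin(Mt/2)}{M\sin(t/2)}\Big)^{2s}.$$

This expression is at least $(2/\pi)^{2s}$ for $|t|\le\pi/M$, and at most $(\pi/(M|t|))^{2s}$ everywhere. The $\mathsf k$-mass of $|t|>e\pi/M$ is therefore at most $e^{1-2s}(\pi/2)^{2s}\le e^{1-s}$.

The convolution $P=e^{-f}*\mathsf k$ is a positive cosine polynomial of degree at most $s(M-1)\le K$. Using Jensen's inequality for the lower bound, we have $I^{-1}\le Pe^f\le I$, where

$$I=\int e^{\min\{\Lambda|t|,\Omega\}}\,\mathsf k(t)\,dt\le e^{e\pi\Lambda/M}+e^{\Omega+1-s}.$$

Hence $|f+\log P|\le(9\Lambda s+1)/K$. The oracle risk is monotone and homogeneous in the measure. Replacing $f$ by $-\log P$ thus changes each of $\log R_K^\star$ and $\int f\,d\varpi$ by at most this amount, and the first case applies. ∎

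*Proof of Theorem 3(b).* Apply Lemma C.1 to the numerator and denominator in (3). Change weights to $\pi_i\propto\omega_i\exp\int f_{\nu_i}d\varpi$. This gives

$$\Big|\log V-\max_{w\in\mathcal W}\int\log w\,d\varpi\Big|\le2\varepsilon_K,$$

where $\mathcal W$ is the uniformly closed convex hull of the functions $e^{\bar f_\nu}$. Its members are bounded below by $e^{-\Omega}$, and it is compact by Arzelà–Ascoli. Let $w_*$ be a maximizer, and put $m_*=\int\log w_*\,d\varpi$.

For every centered $g$, Jensen's inequality gives

$$e^{m_*}\le\int w_*e^{-g}\,d\varpi\le\sup_\nu\int e^{\bar f_\nu-g}\,d\varpi.$$

Conversely, first-order optimality of $w_*$ gives $\int e^{\bar f_\nu}/w_*\,d\varpi\le1$ for every $\nu$. So $g=\log w_*-m_*$ attains the value $e^{m_*}$. Hence $\mathcal R=e^{m_*}$. ∎
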